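\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[text={440pt,575pt},centering]{geometry}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\Gs}{G^\star}
\newcommand{\A}{\mathcal A}
\newcommand{\Ev}{\mathcal E}
\newcommand{\EC}{\mathrm{EC}}
\newcommand{\SHD}{\mathrm{SHD}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}

\title[Optimal thresholds for multi-source graph reconstruction]{Optimal Signal Thresholds for Global Graph Reconstruction from Multi-source Latent Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

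\begin{abstract}
Suppose that $K$ data sources observe different subsets of $p$ Gaussian variables, whose distributions differ across sources but share one graph. Keret, Taeb and Shojaie gave a high-dimensional guarantee for recovering this graph up to projection equivalence. We prove recovery under weaker conditions, in which the logarithmic cost of model selection is paid once per edge of the global graph. A competitor that changes $s$ global edges and omits $m$ projected edges can be ruled out when its total signal, summed over nodes and sources, exceeds a constant multiple of $\sqrt{\tau ms\log p}+\tau s\log p$. If the regressions used have at most $d$ covariates, then $\tau\asymp d$ is valid with no eigenvalue assumption, and $\tau\asymp1$ is valid for well-conditioned sources with at least of order $d^2\log(Kp)$ observations. Lower bounds show that the threshold is minimax optimal, up to universal constants, in both cases. The result allows projections of unbounded degree. We also show that for the original estimator, a requirement that is cubic in the degree and inverse-quadratic in the signal can be replaced by one that is linear and inverse-linear.
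\end{abstract}

\maketitle

\section{Introduction}

An undirected graphical model describes which variables remain dependent after conditioning on all the others. Methods such as neighborhood selection \citep{MB} learn this structure in high dimensions from a sample in which every variable is recorded. When the data instead come from several studies, each study may record its own subset of the variables, on its own population. A source then reveals only a \emph{latent projection} of the common graph, in which paths through unrecorded variables appear as edges.

\citet{KTS} formulated this reconstruction problem and proposed an estimator based on integer programming. Their main result (Theorem~11) establishes exact recovery of the projections for Gaussian sources. It requires two-sided restricted eigenvalue bounds and projected degrees of at most $d_n\lesssim(n/\log p)^{1/4}$. As we verify below, its hypotheses also force $n\gtrsim d_n^3\log(Kp)/\Gamma^2$ observations per source, where $\Gamma$ is the least average loss incurred at the nodes that miss a neighbor. Dense projections make this requirement worse, and it does not improve when the same weak signal is repeated in many sources. No lower bound is given. Three other lines of work suggest that more should be possible.

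The first concerns a single, fully observed source. \citet{MVL} recover a graph of degree $d$ with partial correlations at least $\beta$ from $O(d\beta^{-2}\log p)$ observations, without eigenvalue bounds. They test each candidate neighborhood against competing ones, an idea that we also use. Applied source by source, however, such a result needs every induced edge to be detectable on its own.

The second pools evidence across $K$ tasks with a common support. Sums of squared statistics lead there to thresholds of the form $\sqrt{K\log p}+\log p$; see \citet{KLW} for normal means and \citet{RKFL} for Gaussian networks. The statistics being added concern the same parameter in independent samples. Under latent projection, one global edge controls different pairs in different sources, and many dependent statistics within one source. Which statistics belong together depends on the unknown graph.

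The third line treats unobserved variables directly. Graph quilting \citep{VDA} assumes a covariance matrix common to all sources, and sparse-plus-low-rank estimation \citep{CPW} targets the graph among the observed variables of one source. Neither gives the signal threshold for heterogeneous projections.

\subsection{Our contributions}
Theorem~\ref{thm:main} gives a recovery guarantee that pools all the projected edges omitted by a competing graph, both across and within sources. Its signal condition follows from the hypotheses of \citet{KTS}, and we also improve the guarantee for their own estimator (Proposition~\ref{prop:kts}). Corollary~\ref{cor:dense} gives recovery under explicit conditions that restrict neither the projected degrees nor the strength of induced edges. Theorem~\ref{thm:lower} shows that the threshold is optimal. For example, on a family with hidden hubs of degree about $b$ and weak loadings $\beta$, the minimax sample size for small $\beta$ is
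\[
n\asymp\frac1{\beta^2}\left(\sqrt{\frac{\log p}{Kb}}+\frac{\log p}{Kb}\right),
\]
whereas the earlier theorem needs $n\gtrsim b^3\beta^{-4}\log(Kp)$. Denser projections thus make this problem easier, even with two sources.

Our estimator selects a parsimonious member of a confidence set of graphs, following a principle from regression \citep{FY,Lei}. Nodewise $F$-tests of a graph were developed by \citet{VV}, and \citet{Lin} calibrate sums of such statistics by resampling. The main technical step here is a finite-sample deviation bound for sums of dependent nodewise statistics (Proposition~\ref{prop:conc}). It is centered exactly at the degrees of freedom and, in the well-conditioned case, loses no factor of the degree.

\subsection{Notations}
Let $V=[p]$ with $p\ge2$, and put $\ell=\log(2Kp)$. We write $E(G)$ for the edge set of $G$ and $\SHD(G,H)=|E(G)\triangle E(H)|$. The distance to a set of graphs is the least distance to a member. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\|v\|_W^2=v^\top Wv$. The letter $C$ denotes a universal constant that may change from line to line.

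\section{Setup and Identifiability}

We use the model of \citet{KTS}. Source $k\in[K]$ records the variables in $S_k\subseteq V$. It supplies $n_k$ independent draws from $\mathcal N(0,\Sigma_k)$, where $\Sigma_k\succ0$ is indexed by $S_k$. The sources are independent. We write $X_k$ for the data matrix and $\widehat\Sigma_k=X_k^\top X_k/n_k$.

\begin{defn}[Latent projection]
For a graph $G$ on $V$, the graph $\pi_k(G)$ on $S_k$ joins two vertices when $G$ connects them by a path with no interior vertex in $S_k$. The set of neighbors of $j$ in $\pi_k(G)$ is $N_k(j,G)$.
\end{defn}

\begin{assumption}\label{ass:markov}
The true graph $\Gs$ belongs to a known class $\mathfrak G$, and $(\Sigma_k^{-1})_{ij}=0$ whenever $i\ne j$ are nonadjacent in $\pi_k(\Gs)$.
\end{assumption}

The class $\mathfrak G$ is arbitrary and may contain all graphs. The zero pattern holds whenever $\Sigma_k$ is a marginal of a Gaussian law that is Markov with respect to $\Gs$. We do not assume faithfulness.

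Write $H\sqsubseteq G$ if $\pi_k(H)\subseteq\pi_k(G)$ for every $k$, and $H\sqsubset G$ if one of these inclusions is also strict. The class $\EC(G)$ consists of all graphs on $V$ with the same projections as $G$. The goal is to return a member of $\EC(\Gs)$.

\section{An estimator based on pooled tests}

\subsection{Preliminaries}
Fix a \emph{working degree} $d\in[p]$ such that
\begin{equation}\label{eq:n}
n_k\ge512(d+1)\ell\quad\text{for all }k,\qquad\text{and put}\quad \eta_k=\tfrac92\sqrt{(d+1)\ell/n_k}\le\tfrac15 .
\end{equation}
This limits the size of the regressions we fit. It is not a bound on the degrees of the projections.

For a positive definite matrix $W$ and sets $T\subseteq U$ not containing $j$, define the residual variance and the partial multiple correlation $R_j\ge0$ by
\[
v_j(T;W)=\min\{\|\phi\|_W^2:\phi_j=1,\ \mathrm{supp}(\phi)\subseteq T\cup\{j\}\},\qquad
R_j^2(T,U;W)=1-\frac{v_j(U;W)}{v_j(T;W)}.
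\]
Given an ordered pair of graphs $(H,G)$, let $T_{kj}=N_k(j,H)$ and $U_{kj}=N_k(j,H)\cup N_k(j,G)$. Set
\[
\A(H,G)=\bigl\{(k,j):T_{kj}\ne U_{kj},\ \text{and }|U_{ki}|\le d\text{ for all }i\in U_{kj}\cup\{j\}\bigr\}.
\]
These are the source--node pairs at which $H$ lacks a neighbor present in $G$, excluding those at or next to a vertex of large degree. With $\widehat R_{kj}=R_j(T_{kj},U_{kj};\widehat\Sigma_k)$, the pooled statistic and its degrees of freedom are
\[
F=\sum_{(k,j)\in\A}(n_k-|T_{kj}|)\widehat R_{kj}^2,\qquad m=\sum_{(k,j)\in\A}|U_{kj}\setminus T_{kj}|.
\]
Thus $m$ is at most twice the number of projected edges of $G$ that $H$ omits. The difference between the two graphs can be described globally or through the projections, and we charge for the shorter description:
\begin{gather*}
s=\max\{\SHD(G,\EC(H)),\SHD(H,\EC(G))\},\qquad
t=\sum_{(k,j)\in\A}|N_k(j,H)\triangle N_k(j,G)|,\\
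L=\min\{s\log p,\ t\ell\}\le\SHD(G,H)\log p .
\end{gather*}

\subsection{Estimator}
Fix $\tau>0$. We say that $G$ \emph{refutes} $H$ if, for the pair $(H,G)$,
\begin{equation}\label{eq:refute}
\widehat R_{kj}>3\eta_k\ \text{ for some }(k,j)\in\A,\qquad\text{or}\qquad \sqrt F>\sqrt m+\sqrt{\tau L}.
\end{equation}
A member of $\mathfrak G$ \emph{survives} if no member of $\mathfrak G$ refutes it. A survivor $G$ is \emph{minimal} if there is no survivor $H\sqsubset G$. The estimator $\widehat G$ is a minimal survivor with the fewest edges, and is arbitrary if nothing survives.

\section{Theoretical Guarantees}

\subsection{Setup and definitions}
Only some incorrect graphs need to be separated from the truth.

\begin{defn}[Rival]
A graph $H\in\mathfrak G$ is a rival if $\Gs\not\sqsubseteq H$ and either $H\sqsubset\Gs$ or $|E(H)|\le|E(\Gs)|$.
\end{defn}

For a pair $(H,G)$, define
\[
\rho_{kj}=R_j(T_{kj},U_{kj};\Sigma_k),\qquad I=\sum_{(k,j)\in\A}n_k\rho_{kj}^2 .
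\]
When $G=\Gs$, the number $\rho_{kj}^2$ is the fraction of residual variance that the omitted neighbors would explain. We call $I$ the \emph{total signal} against $H$. Let $\kappa$ be the largest condition number of the matrices $\Sigma_k^{-1}$ after rescaling them to unit diagonal, and put
\[
\tau_0=\min\Bigl\{d,\ \kappa^2\Bigl(1+\frac{d^2\ell}{\min_kn_k}\Bigr)\Bigr\}.
\]

\subsection{Theoretical results}
Our main result is proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
There is a universal constant $C_0$ with the following property. Let Assumption~\ref{ass:markov} and \eqref{eq:n} hold, and let $\tau\ge C_0\tau_0$. Suppose that for every rival $H$, the pair $(H,\Gs)$ satisfies at least one of
\begin{align}
n_k\rho_{kj}^2&>729(d+1)\ell\quad\text{for some }(k,j)\in\A,\tag{a}\label{eq:a}\\
I&>48\bigl(\sqrt{\tau mL}+\tau L\bigr).\tag{b}\label{eq:b}
\end{align}
Then $\widehat G\in\EC(\Gs)$ with probability greater than $1-1/p$.
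\end{theorem}

The choice $\tau=C_0d$ involves no unknown quantity and is valid for all covariance matrices. If $\kappa$ is bounded and $n_k\ge d^2\ell$, a constant $\tau$ is valid. In that case \eqref{eq:b} asks for an average signal of order $\sqrt{L/m}+L/m$ per omitted projected edge. This tends to zero when few global edges control many projected ones, so each of those projected edges may be individually undetectable.

To compare with \citet{KTS}, suppose as they do that all projections of graphs in $\mathfrak G$ have degree at most $d_n$, where $1\le d_n\le p/2$. Take $d=2d_n$. Then $\A(H,\Gs)$ contains every pair at which $H$ omits a true neighbor. For weights $\omega_k>0$, put
\[
\Delta_{kj}=v_j(T_{kj};\Sigma_k)-v_j(U_{kj};\Sigma_k),\qquad
\Gamma=\min_{H\in\mathfrak G:\,\Gs\not\sqsubseteq H}\ \frac1{|\A(H,\Gs)|}\sum_{(k,j)\in\A(H,\Gs)}\omega_k\Delta_{kj}.
\]
This is their $\Gamma^-(1)$. Let $\kappa_{\max}$ be their upper restricted eigenvalue; we use only that it bounds every variance. Their estimator minimizes, over $G\in\mathfrak G$,
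\begin{equation}\label{eq:kts}
\sum_k\omega_k\sum_{j\in S_k}\bigl\{v_j(N_k(j,G);\widehat\Sigma_k)+\lambda_k|N_k(j,G)|\bigr\}.
\end{equation}
The next result is proved in Appendix~\ref{app:kts}.

\begin{proposition}\label{prop:kts}
In this setting, consider the condition
\begin{equation}\label{eq:fast}
n_k\ge\max\Bigl\{1024(d_n+1),\ 2450\,d_n\frac{\omega_k\kappa_{\max}}{\Gamma}\Bigr\}\,\ell\qquad\text{for all }k.
\end{equation}
\begin{enumerate}
\item[(i)] The hypotheses of Theorem~11 of \citet{KTS} imply \eqref{eq:fast}. They also force $n_k>2^{18}d_n^3(\omega_k\kappa_{\max}/\Gamma)^2\ell$.
\item[(ii)] Under \eqref{eq:fast}, condition \eqref{eq:n} holds and every rival satisfies \eqref{eq:a}.
\item[(iii)] Under \eqref{eq:fast}, with $\lambda_k=350\kappa_{\max}\ell/n_k$, all minimizers of \eqref{eq:kts} lie in $\EC(\Gs)$ with probability greater than $1-1/p$.
\end{enumerate}
\end{proposition}

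Hence Theorem~\ref{thm:main}, with $\tau=C_0d$, covers every instance that the earlier theorem covers. Condition \eqref{eq:b} goes further, as the following consequence shows. Its proof is in Appendix~\ref{app:dense}.

\begin{corollary}\label{cor:dense}
Let $\mathfrak G$ consist of all graphs of maximum degree at most $r\ge1$, where $4r^2+1\le p$. Suppose that each $\Sigma_k$ is a marginal of a Gaussian law on $V$ with graph $\Gs\in\mathfrak G$, whose edges have absolute partial correlation at least $\beta$. Suppose also that every set of $4r^2+1$ variables is recorded jointly by at least $\vartheta K$ sources, where $\vartheta>0$. Take $d=2r$ and $\tau=C_0d$. There is a constant $C(r,\vartheta)$ such that $\widehat G=\Gs$ with probability greater than $1-1/p$ whenever
\[
\min_kn_k\ge C(r,\vartheta)\left\{\ell+\frac1{\beta^2}\left(\sqrt{\frac{\log p}K}+\frac{\log p}K\right)\right\}.
\]
\end{corollary}

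The projections here may contain cliques of size proportional to $p$, and induced edges may be arbitrarily weak. If each source records each variable independently with a fixed positive probability, then for fixed $r$ the coverage condition holds with high probability once $K\gtrsim\log p$, by Chernoff's inequality and a union bound.

\subsection{Optimality}
Fix $K\ge2$, $b\ge2$ and $B\ge\max\{1000,2b\}$. Put $p=B(b+2)$ and $M=(K-1)b$, and let $n_k=n$ and $0<\beta^2\le1/(4Mb)$. Split $V$ into $B$ independent blocks, each with a hub $h$, a target $u$ and a set $A$ of $b$ leaves. Source $K$ records everything, and the others record everything except the hubs. Each block has an indicator $z\in\{0,1\}$, common to all sources. In source $k$,
\[
X_u=z\gamma_kX_h+\sqrt{1-z\gamma_k^2}\,\xi_u,\qquad X_A=D(X_hw+\xi_A),
\]
where $(X_h,\xi_u,\xi_A)$ is standard Gaussian. We take $\gamma_k^2=1/2$ for $k<K$. In source $K$ we take $\gamma_K^2=1/n$ and $w=\mathbf 1/\sqrt b$. For $k<K$ the vector $w$ may vary with the source and block, as follows.
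\begin{itemize}
\item In the family $\mathcal P_1$, $D=\Id$ and $w\in\{\pm\beta\}^b$.
\item In the family $\mathcal P_b$, $D=\Id-(1-\epsilon)\mathbf 1\mathbf 1^\top/b$ for a sufficiently small $\epsilon>0$, and $w=\pm\beta\mathbf 1/\sqrt b$.
\end{itemize}
The global graph joins each hub to its leaves, and to its target when $z=1$. In $\mathcal P_b$ the leaves of a block also form a clique. The following theorem is proved in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
Let $\sigma\in\{1,b\}$. Let $\mathfrak G$ be any class that contains the graphs of $\mathcal P_\sigma$ and whose projections have degree at most $d/2$. Assume \eqref{eq:n}, and define $\zeta$ by
\[
nM\beta^2=\zeta\bigl(\sqrt{\sigma M\log p}+\sigma\log p\bigr).
\]
\begin{enumerate}
\item[(i)] In every instance of $\mathcal P_\sigma$, the graph of $\Sigma_k^{-1}$ is exactly $\pi_k(\Gs)$, and every rival satisfies
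\[
I\ge\frac{\zeta}{133}\bigl(\sqrt{\sigma mL}+\sigma L\bigr)>0.
\]
On $\mathcal P_1$, $\kappa$ is bounded by a universal constant.
\item[(ii)] If $\zeta\le1/32$, every estimator misses $\EC(\Gs)$ with probability at least $1/2$ on some instance of $\mathcal P_\sigma$.
\end{enumerate}
\end{theorem}

We have $\tau_0\le C\sigma$ on $\mathcal P_1$ when $n\ge d^2\ell$, and on $\mathcal P_b$ when $d=2(b+1)$. In both cases Theorem~\ref{thm:main}, with $\tau\asymp\sigma$, gives recovery once $\zeta$ exceeds a universal constant. At $\zeta=1/32$, condition \eqref{eq:b} holds with $48$ replaced by a smaller universal constant, yet no estimator succeeds. Both terms of \eqref{eq:b} are therefore needed, and so is the factor $d$ when the eigenvalues are unrestricted.

For $\mathcal P_1$ we may take $\mathfrak G$ to be the class of \citet{KTS}, with degree and boundary bounds $b+1$. Deleting one hub--target edge shows that $\Gamma\le(2\beta^2+1/n)\max_k\omega_k$. By Proposition~\ref{prop:kts}(i), their theorem then needs $n\gtrsim b^3\beta^{-4}\ell$, as stated in the introduction.

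\section{Discussion}

The two ways of measuring an error play different roles in the threshold. The number of changed global edges sets the multiplicity correction, while the number of omitted projected edges enters only through its square root.

Several questions remain. First, our lower bound is minimax, and we do not claim that \eqref{eq:b} is necessary for each instance. Second, we have not determined the best dependence on $\kappa$ between the two regimes of Theorem~\ref{thm:lower}, or whether the per-source requirements $n_k\gtrsim d\ell$ and $n_k\gtrsim d^2\ell$ can be relaxed. Finally, $\widehat G$ is defined by exhaustive search. Proposition~\ref{prop:kts}(iii) applies to the existing integer programming estimator, but a comparable formulation of the pooled tests remains to be found.

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
The estimator and the hypotheses are invariant under rescaling the variables. We may therefore assume that $\Omega_k=\Sigma_k^{-1}$ has unit diagonal. Put $q=d+1$, and write $X_k=Z_k\Sigma_k^{1/2}$ with $Z=(Z_k)_k$ standard Gaussian. Let $\Ev$ be the event that
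\begin{equation}\label{eq:rip}
(1-\eta_k)\|v\|_{\Sigma_k}\le n_k^{-1/2}\|X_kv\|\le(1+\eta_k)\|v\|_{\Sigma_k}
\end{equation}
for all $k$ and all $v$ of the form $w$ or $\Omega_kw$, where $w$ has at most $q$ nonzero entries.

The singular values of an $n\times q$ standard Gaussian matrix lie within $\sqrt q+y$ of $\sqrt n$, except with probability $2e^{-y^2/2}$ \citep[Theorem II.13]{DS}. Take $y=\frac72\sqrt{q\ell}$. Each source contributes at most $2p^q$ subspaces of dimension at most $q$, so
\begin{equation}\label{eq:Ec}
\Pb(\Ev^c)\le4Kp^qe^{-6q\ell}\le e^{-5q\ell}\le e^{-10\ell}.
\end{equation}

We need one lemma and one proposition, whose proofs follow that of the theorem.

\begin{lemma}\label{lem:det}
Let $T\subseteq U$ and $j\notin U$, and let $W\succ0$ be indexed by $U\cup\{j\}$. Let $\phi_T,\phi_U$ attain $v_T=v_j(T;W)$ and $v_U=v_j(U;W)$. Put $R(W)=R_j(T,U;W)$ and
\[
\alpha=\sqrt{1-R^2},\qquad \bx=(\alpha\phi_T+\phi_U)/2,\qquad \by=(\alpha\phi_T-\phi_U)/v_T .
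\]
Then
\begin{equation}\label{eq:grad}
\nabla_WR^2=\bx\by^\top+\by\bx^\top,\qquad\|\alpha\phi_T\pm\phi_U\|_W^2=2v_U(1\pm\alpha).
\end{equation}
If $(1-\eta)^2\Sigma\preceq W\preceq(1+\eta)^2\Sigma$ with $\eta\le1/5$, then $|R(W)-R(\Sigma)|\le3\eta$.
\end{lemma}

\begin{proposition}\label{prop:conc}
Fix a pair $(H,G)$ with $\Gs\in\{H,G\}$ and $\rho_{kj}\le6\eta_k$ for all $(k,j)\in\A$. There is a universal constant $C_1$ such that, for $x\ge1$,
\begin{align*}
\Pb\bigl(\Ev,\ \sqrt F<\sqrt{m+I/12}-C_1\sqrt{\tau_0x}\bigr)&\le e^{-x},\\
\Pb\bigl(\Ev,\ \sqrt F>\sqrt m+C_1\sqrt{\tau_0x}\bigr)&\le e^{-x}\qquad\text{if }I=0.
\end{align*}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $C_0=6C_1^2$. Consider the pairs $(H,\Gs)$ with $\A\ne\emptyset$, and group them by their list of regressions $\{(k,j,T_{kj},U_{kj}):(k,j)\in\A\}$. The quantities $F$, $m$ and $I$ are constant on each group. Let $L_0$ be the least value of $L$ in the group, and choose an $H$ attaining it.

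Given $\Gs$, the list is determined by any member of $\EC(H)$, and hence by a nonempty set of at most $s$ edge flips. It is also determined by the $t$ triples $(k,j,i)$ with $(k,j)\in\A$ and $i\in N_k(j,H)\triangle N_k(j,\Gs)$. Therefore
\[
\sum_{\text{groups}}e^{-6L_0}\le\sum_{s\ge1}(p^2/2)^sp^{-6s}+\sum_{t\ge1}(Kp^2)^te^{-6t\ell}\le p^{-4}.
\]
The same count applies to the pairs $(\Gs,G)$. For these, every $\rho_{kj}$ vanishes by Assumption~\ref{ass:markov}.

Apply Proposition~\ref{prop:conc} with $x=6L_0$ to each group that meets its hypothesis. Outside an event of probability at most $2p^{-4}+e^{-10\ell}<1/p$, the event $\Ev$ holds, and
\begin{align}
\sqrt F&\le\sqrt m+\sqrt{\tau L}&&\text{for all pairs }(\Gs,G),\label{eq:null}\\
\sqrt F&\ge\sqrt{m+I/12}-\sqrt{\tau L}&&\text{for all pairs }(H,\Gs)\text{ violating \eqref{eq:a}}.\label{eq:alt}
\end{align}
Here we used that \eqref{eq:a} says precisely that some $\rho_{kj}>6\eta_k$. On $\Ev$, Lemma~\ref{lem:det} also gives $|\widehat R_{kj}-\rho_{kj}|\le3\eta_k$ for every regression under consideration.

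By this bound and \eqref{eq:null}, $\Gs$ survives. A rival satisfying \eqref{eq:a} has some $\widehat R_{kj}>3\eta_k$. Any other rival satisfies \eqref{eq:b}, which is equivalent to $\sqrt{m+I/12}>\sqrt m+2\sqrt{\tau L}$. By \eqref{eq:alt}, the second inequality in \eqref{eq:refute} then holds. So $\Gs$ refutes every rival.

Every $H\sqsubset\Gs$ in $\mathfrak G$ is a rival, so $\Gs$ is a minimal survivor and $|E(\widehat G)|\le|E(\Gs)|$. Since $\widehat G$ is not a rival, $\Gs\sqsubseteq\widehat G$. Minimality of $\widehat G$ now gives $\widehat G\in\EC(\Gs)$.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:det}}
The envelope theorem gives $\nabla v_T=\phi_T\phi_T^\top$, and likewise for $U$. As $\alpha^2=v_U/v_T$,
\[
\nabla R^2=(\alpha^2\phi_T\phi_T^\top-\phi_U\phi_U^\top)/v_T=\bx\by^\top+\by\bx^\top .
\]
The normal equations give $\phi_T^\top W\phi_U=v_U$, which proves the second identity in \eqref{eq:grad}. It follows that $\|\bx\|_W\|\by\|_W=\alpha^2R\le R$. Along the segment $W_u=\Sigma+u(W-\Sigma)$,
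\[
\Bigl|\frac{d}{du}R^2(W_u)\Bigr|\le2R(W_u)\,\bigl\|W_u^{-1/2}(W-\Sigma)W_u^{-1/2}\bigr\|\le2R(W_u)\{(1-\eta)^{-2}-1\}\le6\eta R(W_u).
\]
Integrate the derivative of $\sqrt{R^2+\varepsilon}$ over $[0,1]$ and let $\varepsilon\downarrow0$. \qed

\subsubsection{Proof of Proposition~\ref{prop:conc}}
After describing the law of one term of $F$, we prove the inequalities separately for the two entries in the minimum defining $\tau_0$.

\medskip\noindent\emph{Step 1: one regression.}
Fix $(k,j)\in\A$ and drop the indices. Put $N=n-|T|$ and $a=|U\setminus T|$. Since $U$ contains all true neighbors, column $j$ equals $X_U\psi+\varepsilon$ for a fixed vector $\psi$, where $\varepsilon$ is standard Gaussian and independent of the other columns.

Let $\mu$ be the squared distance from $X_U\psi$ to the span of $X_T$. Given the other columns, the drop in residual sum of squares from $T$ to $U$ is noncentral $\chi^2_a(\mu)$. The remaining sum of squares is an independent $\chi^2_{N-a}$. By the Poisson representation of the noncentral law,
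\begin{equation}\label{eq:beta}
\widehat R^2\mid Y\sim\mathrm{Beta}\Bigl(\frac{a+Y}2,\frac{N-a}2\Bigr),\qquad \frac Y2\Bigm|\mu\sim\mathrm{Poisson}(\mu/2).
\end{equation}
In particular,
\[
g(Y):=\E[N\widehat R^2\mid Y]=a+\frac{(N-a)Y}{N+Y}.
\]
Unconditionally, $\mu\sim\theta\chi^2_N$ with $\theta=\rho^2/(1-\rho^2)$. Thus $\E Y=N\theta$ and $\E Y^2=2N\theta+N(N+2)\theta^2$. For $\rho>0$, the Cauchy--Schwarz inequality gives
\[
\E\frac Y{N+Y}\ge\frac{(\E Y)^2}{\E[Y(N+Y)]}=\frac{N\rho^2}{N+2}.
\]
Summing over $\A$ and using \eqref{eq:n},
\begin{equation}\label{eq:mean}
\E F\ge m+I/2,\qquad\text{and}\qquad \E F=m\ \text{ if }I=0.
\end{equation}
We also have
\begin{equation}\label{eq:L2}
\|N\widehat R^2\|_{L^2}\le C(a+n\rho^2).
\end{equation}
If $\rho^2\le1/2$, this follows from $\E[(N\widehat R^2)^2\mid Y]\le(a+Y)(a+Y+2)$. Otherwise it follows from $N\widehat R^2\le n$.

\medskip\noindent\emph{Step 2: the bounds with $d$ in place of $\tau_0$.}
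We combine the coding sets of \citet{Besag} with H\"older's inequality, as in \citet{Janson}. Color $\A$ with $q$ colors so that, in each source, nodes of one color are nonadjacent in $\pi_k(H)\cup\pi_k(G)$. This is possible because these nodes have degree at most $d$.

For a color class $J$, let $F_J,m_J,I_J$ be the corresponding partial sums. Condition on all columns outside $J$, which include all regressors used by $J$. By Assumption~\ref{ass:markov}, the statistics in $J$ are then independent, with laws \eqref{eq:beta}.

Given $Y$, multiplying $\widehat R^2$ by an independent $\chi^2_{N+Y}$ variable produces a $\chi^2_{a+Y}$ variable. Jensen's inequality therefore gives
\begin{equation}\label{eq:mgf}
\E[e^{\lambda N\widehat R^2}\mid Y]\le\Bigl(1-\frac{2\lambda N}{N+Y}\Bigr)^{-(a+Y)/2},\qquad\lambda<1/2.
\end{equation}
If $I=0$, then $Y=0$, and H\"older's inequality yields $\E e^{\lambda F/q}\le(1-2\lambda)^{-m/(2q)}$. The Chernoff bound for this chi-square moment generating function \citep[proof of Lemma 1]{LM} shows that, except with probability $e^{-x}$,
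\[
F\le m+2\sqrt{qmx}+2qx\le(\sqrt m+\sqrt{2qx})^2.
\]

For the lower tail, let $\Ev_J$ be the event that $\mu\ge n\rho^2/2$ for all regressions in $J$. It depends only on the conditioning columns. It contains $\Ev$, because \eqref{eq:rip} gives $\mu\ge(1-\eta)^2n\theta$. Let $0<\lambda\le1/2$ and $\lambda'=\lambda-\lambda^2\le1/4$. From \eqref{eq:mgf} and $\log(1+y)\ge y-y^2/2$,
\[
\E[e^{-\lambda N\widehat R^2}\mid Y]\le e^{-\lambda'g(Y)}.
\]
On $\Ev_J$, the variable $Y/2$ dominates a sum of $n$ independent $\mathrm{Poisson}(\rho^2/4)$ variables. Hence it dominates $Y'\sim\mathrm{Binomial}(n,\rho^2/5)$. The function $g$ is increasing, and $g(2Y')\ge a+Y'/2$ because $Y'\le n$ and $N-a\ge3n/4$. Since $1-e^{-\lambda'/2}\ge5\lambda'/12$, the conditional expectation of $e^{-\lambda N\widehat R^2}$ on $\Ev_J$ is at most $\exp\{-\lambda'(a+n\rho^2/12)\}$.

Put $m'=m+I/12$. Multiplying over $J$ and applying H\"older's inequality over the colors,
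\[
\E\bigl[\mathbf 1_{\Ev}e^{-\lambda F/q}\bigr]\le\prod_J\E\bigl[\mathbf 1_{\Ev_J}e^{-\lambda F_J}\bigr]^{1/q}\le e^{-(\lambda-\lambda^2)m'/q}.
\]
If $4qx\le m'$, the choice $\lambda=\sqrt{qx/m'}$ gives $\Pb(\Ev,\,F<m'-2\sqrt{qm'x})\le e^{-x}$. Otherwise this bound is trivial. Finally, $F\ge m'-2\sqrt{qm'x}$ implies $\sqrt F\ge\sqrt{m'}-2\sqrt{qx}$.

\medskip\noindent\emph{Step 3: a Lipschitz bound.}
Put $\tau_1=\kappa^2(1+d^2\ell/\min_kn_k)$. We claim that
\begin{equation}\label{eq:lip}
\bigl|\sqrt{F(Z)}-\sqrt{F(Z')}\bigr|\le C\sqrt{\tau_1}\,\|Z-Z'\|_F\qquad\text{for all }Z,Z'\in\Ev .
\end{equation}
The set $\Ev$ is not convex, so we interpolate the sample covariances instead of the data. Work in one source, drop $k$, and put $W_u=(1-u)\widehat\Sigma'+u\widehat\Sigma$. On each set $U_j\cup\{j\}$, this matrix lies between $(1-\eta)^2\Sigma$ and $(1+\eta)^2\Sigma$.

Let $R_j,\bx_j,\by_j$ be the quantities of Lemma~\ref{lem:det} at $W_u$, with vectors padded by zeros. Write $N_j=n-|T_j|$ and $F_u=\sum_jN_jR_j^2$. Then $R_j\le9\eta$ and $(1-\eta)^2\le v_U\le(1+\eta)^2$. We first show that
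\begin{equation}\label{eq:xy}
\|\by_j\|_\Sigma\le CR_j,\qquad\|\bx_j-\Omega e_j\|_\Sigma\le C\eta ,
\end{equation}
where $e_j$ is a coordinate vector. Since $1-\alpha\le R_j^2$, \eqref{eq:grad} gives the first bound, and also $\|\bx_j-\phi_U\|_\Sigma\le C\eta$. The vector $\delta=\phi_U-\Omega e_j$ is supported on $U_j$, so $\delta^\top W_u\phi_U=0=\delta^\top\Sigma\Omega e_j$. As $\|\Omega e_j\|_\Sigma=1$,
\[
\|\delta\|_{W_u}^2=\delta^\top(\Sigma-W_u)\Omega e_j\le3\eta\|\delta\|_\Sigma .
\]
Hence $\|\delta\|_\Sigma\le C\eta$, which proves \eqref{eq:xy}.

Let $P$, $Q$ and $D$ have columns $\bx_j$, $(N_j/n)\by_j$ and $D_j=\bx_j-\Omega e_j$, respectively, for $(k,j)\in\A$. Each column has at most $q$ nonzero entries. So does each row: a nonzero entry $(i,j)$ requires $j\in U_i\cup\{i\}$, and then $|U_i|\le d$ by the definition of $\A$. With $\bar X=X+X'$, \eqref{eq:grad} gives
\begin{equation}\label{eq:deriv}
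\frac{dF_u}{du}=\bigl\langle PQ^\top+QP^\top,X^\top X-X'^\top X'\bigr\rangle
=\bigl\langle\bar X(PQ^\top+QP^\top)\Sigma^{1/2},Z-Z'\bigr\rangle .
\end{equation}
Note that $\|\Sigma\|,\|\Omega\|\ge1$ and $\|\Sigma\|\|\Omega\|\le\kappa$. By \eqref{eq:rip} and \eqref{eq:xy},
\[
\|\bar XQ\|_F^2\le CF_u,\qquad n\|Q\|_F^2\le C\|\Omega\|F_u .
\]

For any vector $w$, row sparsity gives $\|Dw\|^2\le q\sum_jw_j^2\|D_j\|^2\le Cq\eta^2\|\Omega\|\|w\|^2$. Padding $w$ by zeros, we have $Pw=\Omega w+Dw$ and $\|\Omega w\|_\Sigma^2\le\|\Omega\|\|w\|^2$. Therefore $\|\Sigma^{1/2}P\|^2\le C\kappa(1+q\eta^2)$, and
\[
\|\bar XQP^\top\Sigma^{1/2}\|_F^2\le C\kappa(1+q\eta^2)F_u .
\]

If $w$ has at most $q$ nonzero entries, \eqref{eq:rip} applies to $\Omega w$ and to each $D_j$. Thus
\[
\|\bar XPw\|\le\|\bar X\Omega w\|+\sum_j|w_j|\,\|\bar XD_j\|\le C\sqrt n\,\bigl(\|\Omega\|^{1/2}+\sqrt q\,\eta\bigr)\|w\| .
\]
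Applying this to each row of $Q$ yields
\[
\|\bar XPQ^\top\Sigma^{1/2}\|_F^2\le Cn\|\Sigma\|(\|\Omega\|+q\eta^2)\|Q\|_F^2\le C\kappa^2(1+q\eta^2)F_u .
\]

Now $q\eta^2\le81d^2\ell/n$. Sum \eqref{eq:deriv} over the sources and apply the Cauchy--Schwarz inequality. The total statistic, again denoted $F_u$, satisfies $|dF_u/du|\le C\sqrt{\tau_1F_u}\,\|Z-Z'\|_F$. Integrating as in Lemma~\ref{lem:det} proves \eqref{eq:lip}.

\medskip\noindent\emph{Step 4: the bounds with $\tau_1$ in place of $\tau_0$.}
By McShane's extension theorem and truncation, there is a $C\sqrt{\tau_1}$-Lipschitz function $f$ of $Z$ that equals $\sqrt F$ on $\Ev$ and satisfies $0\le f\le\sup_\Ev\sqrt F$. We have $|\A|\le Kp$, and $\widehat R_{kj}\le9\eta_k$ on $\Ev$. Together with \eqref{eq:L2}, this shows that $\sup f^2$ and $\|F\|_{L^2}$ are at most $CKpq\ell\le Ce^{3\ell}$. By \eqref{eq:Ec} and the Cauchy--Schwarz inequality,
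\[
|\E f^2-\E F|\le Ce^{3\ell}\,\Pb(\Ev^c)^{1/2}\le C .
\]
A $c$-Lipschitz function of a standard Gaussian vector has variance at most $c^2$, and each of its tails beyond distance $c\sqrt{2x}$ from the mean has probability at most $e^{-x}$ \citep[Theorems 3.20 and 5.6]{BLM}. The variance bound gives $|\E f-\sqrt{\E F}|\le C\sqrt{\tau_1}$. The tail bounds and \eqref{eq:mean} then give both inequalities. \qed

\subsection{Proof of Proposition~\ref{prop:kts}}\label{app:kts}
(i) We use the notation of \citet[Section 6]{KTS}, and put $\Lambda=(d_n+\frac12)\max_k\omega_k\lambda_k$. Their constant $\bar C$ is at least $16$. Their first sample size condition, their two bounds on $\lambda_k$, and their bound on the ratios of the $\omega_k\lambda_k$ give
\[
n_k\ge1024(d_n+1)\ell,\qquad\lambda_k\ge512\kappa_{\max}\sqrt{(d_n+1)\ell/n_k},\qquad\delta_{k,\min}\ge2q_{\min}\Lambda .
\]
Let $H\in\mathfrak G$ have $\A=\A(H,\Gs)\ne\emptyset$. If $|\A|\le q_{\min}$, the definition of $\delta_{k,\min}$ gives $\sum_\A\omega_k\Delta_{kj}\ge\min_k\delta_{k,\min}\ge2|\A|\Lambda$. If $|\A|>q_{\min}$, the definition of $q_{\min}$ gives $\sum_\A\omega_k\Delta_{kj}>|\A|\Lambda$. Hence $\Gamma>\Lambda$. The lower bound on $\lambda_k$ now yields $n_k>2^{18}d_n^3(\omega_k\kappa_{\max}/\Gamma)^2\ell$. Taking the geometric mean with $n_k\ge1024d_n\ell$ proves \eqref{eq:fast}.

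(ii) Condition \eqref{eq:n} is immediate. Every rival has a pair with $\omega_k\Delta_{kj}\ge\Gamma$. For this pair,
\[
n_k\rho_{kj}^2\ge n_k\Delta_{kj}/\kappa_{\max}\ge2450d_n\ell>729(2d_n+1)\ell .
\]

(iii) We compare residual sums of squares through the union of two supports, as is standard for best subset selection. Write $T^\star=N_k(j,\Gs)$ and $\widehat v(\cdot)=v_j(\cdot\,;\widehat\Sigma_k)$. Suppose $U\supseteq T^\star$, $|U|\le d$ and $a=|U\setminus T^\star|\ge1$. Then $n_k\{\widehat v(T^\star)-\widehat v(U)\}$ has the law of $v_j(T^\star;\Sigma_k)\chi_a^2$, and $\Pb(\chi^2_a>13a\ell)\le e^{-4a\ell}$ \citep{LM}. Thus
\[
\widehat v(T^\star)-\widehat v(U)\le13\kappa_{\max}a\ell/n_k<\lambda_ka
\]
for all such $k,j,U$, except with probability $Kp\sum_{a\ge1}p^ae^{-4a\ell}\le1/(8p^2)$. Work on this event and on $\Ev$. For sparse vectors, \eqref{eq:rip} does not depend on the scaling of the variables.

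Compare the term $(k,j)$ of \eqref{eq:kts} at a graph $H$ with the same term at $\Gs$. Let $T=N_k(j,H)$ and $U=T\cup T^\star$. If $T\supsetneq T^\star$, the difference is positive. If $T\not\supseteq T^\star$, Lemma~\ref{lem:det} gives $\widehat R_{kj}^2\ge\rho_{kj}^2/2-9\eta_k^2$. Also $\widehat v(T)\ge0.64\,v_j(T;\Sigma_k)$. So the unweighted difference is at least
\[
\widehat v(T)\widehat R_{kj}^2-d_n\lambda_k\ge0.32\Delta_{kj}-5.76\kappa_{\max}\eta_k^2-d_n\lambda_k\ge0.32\Delta_{kj}-2d_n\lambda_k .
\]
By \eqref{eq:fast}, $7d_n\omega_k\lambda_k\le\Gamma$. If $\A\neq\emptyset$, the weighted sum over $\A$ is therefore at least $(0.32-2/7)\Gamma|\A|>0$. Every $H\notin\EC(\Gs)$ thus has a larger objective value than $\Gs$. \qed

\subsection{Proof of Corollary~\ref{cor:dense}}\label{app:dense}
Residual variance decreases as regressors are added. Consequently, for a pair $(H,\Gs)$,
\begin{equation}\label{eq:pc}
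\rho_{kj}^2\ge\mathrm{Corr}^2_k(X_i,X_j\mid X_{S_k\setminus\{i,j\}})\qquad\text{for every }i\in U_{kj}\setminus T_{kj}.
\end{equation}

Fix $H\in\mathfrak G$ and $j\in V$. The ball of radius two around $j$ in $H\cup\Gs$ has at most $4r^2+1$ vertices, so at least $\vartheta K$ sources record it. In such a source, $j$ and its neighbors have the same neighborhoods before and after projection, in both graphs. In particular, $H\sqsubseteq\Gs$ implies $H\subseteq\Gs$, and $\EC(\Gs)\cap\mathfrak G=\{\Gs\}$. It follows that a rival omits $\nu\ge1$ edges of $\Gs$ and adds at most $\nu$ edges. Hence $L\le2\nu\log p$.

At least $2\nu/r$ vertices $j$ meet an omitted edge $ij$. In each source recording the ball around $j$, we have $(k,j)\in\A$ and $\rho_{kj}\ge\beta$. Indeed, $v_j(U_{kj};\Sigma_k)$ is the variance of $X_j$ given all other variables in $V$, while $v_j(T_{kj};\Sigma_k)$ is at least its variance given $X_{V\setminus\{i,j\}}$. Thus
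\[
I\ge2\nu\vartheta K\beta^2\min_kn_k/r.
\]

To bound $m$, let $(k,j)\in\A$ and $i\in U_{kj}\setminus T_{kj}$. Some path from $i$ to $j$ in $\Gs$ has an unrecorded interior, and this path must use an omitted edge $f$. If source $k$ records both ends of $f$, then $f=ij$. Otherwise $f$ meets a unique component of $\Gs[V\setminus S_k]$, and both $i$ and $j$ are neighbors of that component. Its neighbors form a clique in $\pi_k(\Gs)$ containing $j$, so there are at most $d+1$ of them. Each $(k,f)$ therefore accounts for at most $d(d+1)$ ordered pairs, and $m\le\nu Kd(d+1)$.

The bounds on $L$, $I$ and $m$ give \eqref{eq:b} when $C(r,\vartheta)$ is large enough, and \eqref{eq:n} holds as well. Theorem~\ref{thm:main} applies. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\emph{Step 1: partial correlations.}
In $\mathcal P_1$, each block is the image of a standard Gaussian vector under a triangular matrix. Its diagonal lies in $[2^{-1/2},1]$, and its other nonzero entries form one column of norm at most $2$. All covariance eigenvalues therefore lie between positive universal constants, and $\kappa\le C$.

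In source $K$, the squared hub--leaf partial correlation is at least $1/(3b)$. For $k<K$ and $z=1$, the precision matrix of $(X_A,X_u)$ is
\[
\mathrm{diag}(1,\dots,1,2)-\frac{cc^\top}{2+b\beta^2},\qquad c=(w,\sqrt2).
\]
It has no zero entry, and each squared leaf--target partial correlation is at least $\beta^2/9$. For $z=0$, the precision matrix of $X_A$ is $\Id-ww^\top/(1+b\beta^2)$, which also has no zero entry.

In $\mathcal P_b$, put $\widetilde X=\mathbf 1^\top X_A/(\epsilon\sqrt b)$. Then $X_A=\xi_\perp+\epsilon\widetilde X\mathbf 1/\sqrt b$, where $\xi_\perp$ is the projection of $\xi_A$ orthogonal to $\mathbf 1$. The vector $\xi_\perp$ is independent of $(X_h,X_u,\widetilde X)$. Moreover, $\widetilde X$ is standard Gaussian noise plus $\pm\beta X_h$ for $k<K$, and plus $X_h$ for $k=K$.

Given the other leaves, a leaf is an invertible affine function of $\widetilde X$. As $\epsilon\to0$, the other leaves converge to a nondegenerate vector independent of $(X_h,X_u,\widetilde X)$. Hence the squared leaf--target partial correlation for $k<K$ and $z=1$ tends to $\beta^2/(2+2\beta^2)>\beta^2/9$. The squared hub--leaf partial correlation in source $K$ has a limit of at least $1/3$. In every source, the leaf block of the precision matrix is $\Id+(c'\epsilon^{-2}-1)\mathbf 1\mathbf 1^\top/b$, with $c'>0$ independent of $\epsilon$. So squared leaf--leaf partial correlations tend to $1$.

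Fix $\epsilon$ so small that these three quantities exceed $\beta^2/9$, $1/4$ and $1/4$, respectively. In both families, the graph of $\Sigma_k^{-1}$ is then $\pi_k(\Gs)$.

\medskip\noindent\emph{Step 2: the signal against a rival.}
Source $K$ records everything, so a rival $H$ omits $\nu\ge1$ edges and adds at most $\nu$. Hence $L\le2\nu\log p$. A projected edge $ij$ in a source $k<K$ can be lost only if $hi$ or $hj$ is omitted. Thus $m\le2\nu(M+1)\le3\nu M$.

Call an omitted edge $hu$ \emph{repaired} if $u$ is adjacent in $\pi_1(H)$ to at least two leaves of its own block. We bound the number of repairs by giving each added edge at most one unit of charge. An added edge from a target to a non-target gives its unit to the target's block. An added edge between two non-targets gives half a unit to the block of each endpoint.

A repaired block receives at least $3/2$ units. This is clear if its target has two edges to non-targets. Otherwise the target has exactly one such edge, which must lead to the hub of another block. A path from there to a leaf of the target's block, passing only through hubs, must use an added edge between non-targets that enters the block. This supplies the remaining half unit.

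At most $2\nu/3$ edges are therefore repaired. So at least $\nu/3$ omitted edges either meet a leaf or are unrepaired hub--target edges. By \eqref{eq:pc}, an unrepaired edge contributes at least
\[
(K-1)(b-1)n\beta^2/9\ge nM\beta^2/18
\]
to $I$ through the sources $k<K$. The omitted edges that meet a leaf contribute on average at least $n/(4b)\ge nM\beta^2$ each through source $K$. For $\mathcal P_b$, this uses that a leaf has $b$ edges. Hence $I\ge\nu nM\beta^2/54$. On the other hand,
\[
\sqrt{\sigma mL}+\sigma L\le\sqrt6\,\nu\bigl(\sqrt{\sigma M\log p}+\sigma\log p\bigr).
\]
Since $54\sqrt6<133$, this proves (i).

\medskip\noindent\emph{Step 3: information in one block.}
We use random signs and a second moment calculation, a standard method in minimax testing \citep{IS}. Draw all signs in the vectors $w$ independently and uniformly. Consider one block in a source $k<K$. In $\mathcal P_b$, its observations are equivalent to $(X_u,\widetilde X)$ together with the independent noise $\xi_\perp$. Both families thus reduce to the model $\mathcal P_1$ with $b'=b/\sigma$ leaves. Note that $b'\beta^2\le1/8$, and that $n\ge b$ by \eqref{eq:n}.

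Let $\bar P_z$ be the law of the $n$ observations, averaged over the signs, and let $P^\circ$ be the standard Gaussian law. Put $x=n\beta^2$. By convexity and data processing, $\KL(\bar P_1\|\bar P_0)$ is at most $n$ times the mutual information between the hub and the leaves for fixed $w$. This gives
\[
\KL(\bar P_1\|\bar P_0)\le\tfrac n2\log(1+b'\beta^2)\le b'x/2 .
\]

For a second bound, observe that $d\bar P_0/dP^\circ$ depends only on the leaves, whose law does not depend on $z$. Therefore
\[
\KL(\bar P_1\|\bar P_0)=\KL(\bar P_1\|P^\circ)-\KL(\bar P_0\|P^\circ)\le\log\int\Bigl(\frac{d\bar P_1}{dP^\circ}\Bigr)^2dP^\circ .
\]
When $z=1$, the covariance is $\Id+\Psi_w$ with $\Psi_w=(e_uw^\top+we_u^\top)/\sqrt2+ww^\top$ and $\|\Psi_w\|<1$. Gaussian integration shows that the last integral is $\E\det(\Id-\Psi_w\Psi_{w'})^{-n/2}$, where $w'$ is an independent copy of $w$. With $y=\langle w,w'\rangle$, so that $|y|\le b'\beta^2\le1/8$, a $2\times2$ determinant gives
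\[
\det(\Id-\Psi_w\Psi_{w'})=(1-3y/2)(1+y/2)\ge\exp(-y-5y^2/2).
\]
The variable $y/\beta^2$ is a sum of $b'$ independent signs. The logarithm of the integral is thus at most $b'x^2/8+\frac54nb'^2\beta^4\le2b'x^2$. Combining the two bounds, $\KL(\bar P_1\|\bar P_0)\le2b'\min\{x,x^2\}$. In source $K$, the corresponding divergence is $-\frac n2\log(1-1/n)\le1$.

\medskip\noindent\emph{Step 4: Fano's inequality.}
Set $z=1$ in one uniformly chosen block and $z=0$ in the others. The resulting $B$ graphs are pairwise inequivalent. Put $M'=M/\sigma$. Comparison with the law in which every $z$ is zero shows that the mutual information between the chosen block and the data is at most $2M'\min\{x,x^2\}+1$.

We have $M'x=\zeta(\sqrt{M'\log p}+\log p)$. If $M'\le\log p$, then $M'x\le2\zeta\log p$. Otherwise $M'x^2\le4\zeta^2\log p$. Since $\zeta\le1/32$ and $p\le B^2$, the mutual information is at most $\frac14\log B+1$. By Fano's inequality, the average error probability of any estimator is at least
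\[
\frac34-\frac{1+\log2}{\log B}\ge\frac12 .
\]
This proves (ii). \qed

\end{document}
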